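# Order-Invariant Estimation With Bounded Memory: One Reservoir Simulates All Others

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator built from exact counts is indifferent to the order of its data. Most bounded-memory counting schemes lose this property, but K-distinct reservoir sampling retains it in distribution. We ask what else can be computed while retaining it. We give an exact answer for algorithms that store at most $K$ symbols of a large alphabet and compare them only for equality. Even with unlimited side memory, every such order-invariant algorithm can be simulated from one summary, the $K$ counters of fixed-size sample-and-hold. The simulation is exact and uses no extra slot. It follows that K-distinct sampling is the only order-invariant way to fill $K$ slots, and that these counters give minimum-variance unbiased estimates among all order-invariant algorithms, on every input. We also determine the price of order invariance. Finding a symbol of frequency $p$ with failure probability $\delta$ takes $\Theta(p^{-1}\log\delta^{-1})$ slots, and predicting even a source with one frequent symbol incurs cumulative redundancy $\Omega(n/K^2)$.

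## 1 Introduction

Counts do not record the order in which symbols arrive. An estimator that uses only counts, such as the Sparse Adaptive Dirichlet estimator [SAD; Hutter, 2013], therefore reaches the same conclusion on sorted, bursty and shuffled data. Under a memory budget this guarantee is usually lost. The contents of the Misra–Gries and Space Saving summaries depend on arrival order [Misra and Gries, 1982; Metwally *et al.*, 2005], as does the distribution of Unbiased Space Saving [Ting, 2018].

Bellemare [2015] proposed K-distinct reservoir sampling, which stores the first $K$ distinct symbols of a random permutation of the past. Its distribution is the same for every arrival order. This is not true of the counters that his Budget SAD attaches to the reservoir. With $K=1$, that estimator holds $a$ with count 2 with probability $2/3$ after reading $aab$, and with probability $1/2$ after reading $aba$.

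How much freedom does order invariance leave? One might hope for an order-invariant reservoir that favours frequent symbols more strongly, or for different reservoirs suited to different statistics. One might also track order-dependent information internally and cancel the dependence only in the output.

We show that none of these gains anything, as long as symbols are compared only for equality. A single summary, consisting of a K-distinct sample with one suitably maintained counter per symbol, reproduces the output distribution of every order-invariant algorithm with $K$ slots. In the terminology of Blackwell [1953], the class has a most informative member. Only the final output of the competing algorithm must be order-invariant, and only at one known sequence length.

The summary itself is classical. It descends from counting samples [Gibbons and Matias, 1998] and sample-and-hold [Estan and Varghese, 2003], and for $K=1$ it is the sample of Alon *et al.* [1999]. Cohen *et al.* [2007] analysed its fixed-size form, whose symbols are a weighted sample without replacement. Cohen [2015] gives unbiased estimators that are optimal sum estimators *for that sampling scheme*, and Cohen *et al.* [2009] showed that variance-optimal sampling cannot be maintained over unaggregated streams. Our contribution is the comparison with all other algorithms, for all tasks at once, which to our knowledge is new. It is similar in spirit to the reduction of turnstile algorithms to linear sketches [Li *et al.*, 2014] and to the distributed simulation of symmetric streaming computations [Feldman *et al.*, 2010]. Our invariance requirement is weaker than history independence [Naor and Teague, 2001], which constrains the whole memory state.

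## 2 Background

Fix $n>K\ge1$ and a countably infinite alphabet $\mathcal X$. Our algorithms treat all symbols alike, so an alphabet of size at least $n$ is equivalent. A string $x_{1:n}$ has a count vector $f$, where $f_x$ is the number of occurrences of $x$.

For a count vector $a$ and a set $U$, write $|a|=\sum_x a_x$ and $a(U)=\sum_{x\in U}a_x$. Let $a|_U$ be $a$ with the entries outside $U$ set to zero. We write $\mathbf 1_U$ for the indicator vector of $U$, $e_x$ for $\mathbf 1_{\{x\}}$, and $(m)_j$ for the falling factorial. For $z\ge1$ let

$$\beta(z):=\int_0^1u^K(1-u)^{z-1}\,du=\frac{K!\,(z-1)!}{(z+K)!}.$$

The mixed difference of a function $G$ over a finite set $W$ is

$$\nabla_WG(a):=\sum_{T\subseteq W}(-1)^{|T|}G(a-\mathbf 1_T).$$

For $W\subseteq\operatorname{supp}f$, telescoping in each coordinate gives

$$\sum_{\mathbf 1_W\le a\le f|_W}\nabla_WG(a)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\,G(f|_U).\tag{1}$$

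### 2.1 The K-Counting Summary

**Definition 1.** Tag the occurrence at time $t$ with the number of times $x_t$ occurs in $x_{t:n}$. Permute the tagged occurrences uniformly at random, and keep the longest prefix containing at most $K$ distinct symbols. The *K-counting summary* is the vector $c$ in which $c_y$ is the largest tag of $y$ in this prefix, or $0$ if $y$ is absent.

The support of $c$ is Bellemare's K-distinct sample, viewed as a set. The vector $c$ is fixed-size sample-and-hold with its threshold discarded. The tags of $x$ are always $1,\dots,f_x$, so the law of $c$ depends only on $f$. We denote it by $\Pi_f$.

**Lemma 1.** *If $|\operatorname{supp}f|\le K$ then $c=f$. Otherwise $\Pi_f$ is supported on the vectors $c\le f$ whose support $Y$ has size $K$, and*

$$\Pi_f(c)=\big(n-f(Y)\big)\,\beta(n-|c|).\tag{2}$$

*In both cases, $\Pr\{f_x-c_x\ge i\}\le\binom{n-i}{K}\big/\binom nK\le e^{-iK/n}$ for $1\le i\le f_x$.*

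*Proof.* The first statement is immediate. For (2), generate the permutation by sorting independent uniform keys. Let $u$ be the least key of an occurrence of a symbol outside $Y$. It has density $(n-f(Y))(1-u)^{n-f(Y)-1}$. The summary equals $c$ exactly when, for each $y\in Y$, tag $c_y$ has key below $u$ and all larger tags have keys above $u$. Given $u$, this has probability $u^K(1-u)^{f(Y)-|c|}$. Integrating gives (2).

If $f_x-c_x\ge i$, then the $i$ largest tags of $x$ all avoid the first $K$ positions of the permutation. This gives the last bound. □

## 3 Order-Invariant Budget Estimation

We charge an algorithm only for the symbols it stores.

**Definition 2.** A *K-slot algorithm* has $K$ initially empty slots, which hold distinct symbols, and an unrestricted side state. On reading a symbol, it learns only which slot holds it, or that none does (a *miss*). From this answer and its side state, it randomly chooses a new side state and which slots to empty. After a miss, it may also write the current symbol into a slot.

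After $n$ symbols, it uses its side state to choose a random message and a list of distinct occupied slots. The output $A(x_{1:n})$ is the message together with the symbols in those slots.

The algorithm may know $n$ and may remember every answer it has received. The model includes the algorithms in the first two paragraphs of Section 1 that run under a budget, and it is close to the counter model of Demaine *et al.* [2002]. It excludes hashing.

**Definition 3.** An algorithm is *$\eta$-invariant* if, on any two strings of length $n$ with the same counts, its output laws are within total variation distance $\eta$. It is *order-invariant* if this holds with $\eta=0$.

We will also use a weaker notion. A *test* is a real function $\psi$ of the output, integrable on every input. It may depend on the message, on the length of the list, and on which symbols of some finite set $L$ occupy which list positions. We say that $\psi$ *names* $L$. A test is *order-free* for $A$ if $\mathbf E\,\psi(A(x_{1:n}))$ is a function of the counts alone. For instance, an unbiased estimate of $f_x$ is order-free even if its distribution depends on the order.

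### 3.1 Maintaining the Summary

Sample-and-hold is usually implemented with a real-valued threshold [Cohen, 2015]. The following version needs only the counters and the number $z$ of uncounted symbols.

> **Algorithm 1** K-Counting Reservoir.
>
> Initially $c=0$ and $z=0$. For $t=1,\dots,n$:
>
> 1. Set $c_{x_t}\leftarrow c_{x_t}+1$ and $j\leftarrow x_t$.
> 2. While $|\operatorname{supp}c|=K+1$:
>    - with probability $\frac{K+1}{z+K+1}$, redraw $j$ uniformly from $\operatorname{supp}c$;
>    - set $c_j\leftarrow c_j-1$ and $z\leftarrow z+1$.
>
> Output $c$, listing its symbols in random order.

This is a K-slot algorithm, since the extra symbol is the one being read. Each decrement cancels an increment, so the loop runs at most $n$ times in total.

**Lemma 2.** *The output of Algorithm 1 has law $\Pi_f$.*

*Proof.* We use induction on the length $n$. Counting is exact while at most $K$ distinct symbols have appeared, so assume $|\operatorname{supp}f|>K$. Let $x$ be the last symbol.

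The final loop passes through vectors $d\le f$ with $d_x=1$ and support $W$ of size $K+1$. For such a vector put

$$z=n-|d|,\qquad m_x=n-1-f(W\setminus\{x\}),\qquad m_j=f_j-d_j\quad(j\in W\setminus\{x\}).$$

Then $\sum_{j\in W}m_j=z$. We claim that the loop reaches $d$ and then decrements $j$ with probability $(m_j+1)\beta(z+1)$. We prove this by induction on $z$.

If $z=0$, then $d=f$ is reached surely, and each $j$ has probability $1/(K+1)=\beta(1)$.

If $z\ge1$, the loop arrives at $d$ with pointer $j$ with probability $m_j\beta(z)$. For $j=x$ this is the outer induction hypothesis, with both sides zero when $f-e_x$ has only $K$ symbols. For $j\ne x$ it is the claim at $d+e_j$, with both sides zero when $d_j=f_j$. After the possible redraw, the probability of being at $d$ with pointer $j$ is

$$\frac{z\,m_j\beta(z)+\sum_im_i\beta(z)}{z+K+1}=(m_j+1)\beta(z+1).$$

This proves the claim.

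Now let $c\le f$ have support $Y$ of size $K$, and put $z=n-|c|$.

- If $c_x=0$, then $c$ arises from $c+e_x$, with probability $(n-f(Y))\beta(z)$.
- If $c_x=1$, then $c$ arises from $c+e_j$ with probability $f_j\beta(z)$, for each $j\in\operatorname{supp}f\setminus Y$.
- If $c_x\ge2$, the previous summary was $c-e_x$, which had probability $(n-f(Y))\beta(z)$.

Each case agrees with (2). □

### 3.2 The Replay Simulator

To simulate an algorithm from $c$, we feed it *blanks*: distinct dummy symbols that occur nowhere else. We then rename the blanks that it chose to keep.

> **Algorithm 2** $\mathrm{Replay}(A,c)$.
>
> Let $Y=\operatorname{supp}c$ and $z=n-|c|$. If $z=0$, run $A$ on a random string with counts $c$. Otherwise:
>
> 1. Run $A$ on $z+K$ blanks.
> 2. Draw a uniform bijection from the $K$ slots to $Y$, and overwrite each occupied slot with its image.
> 3. Feed $A$ another $c_y-1$ copies of each $y\in Y$, in random order.
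>
> Return the output of $A$.

A *post-processing* is a random map from summaries to outputs that commutes with renaming symbols and lists only symbols of the summary. Replay is one.

**Theorem 1.** *Let $A$ be a K-slot algorithm.*

*(a) For every order-free test $\psi$ and every string $x_{1:n}$ with counts $f$,*

$$\mathbf E\,\psi\big(A(x_{1:n})\big)=\mathop{\mathbf E}_{c\sim\Pi_f}\mathbf E\,\psi\big(\mathrm{Replay}(A,c)\big).$$

*(b) $A$ is order-invariant if and only if, on every string, it has the output law of Algorithm 1 followed by a fixed post-processing. That post-processing is unique in law and equals $\mathrm{Replay}(A,\cdot)$.*

Conversely, Algorithm 1 followed by any post-processing is a K-slot algorithm, since the post-processing can be applied to slot numbers. Part (b) therefore classifies the order-invariant algorithms completely.

## 4 Analysis

Replay presents $A$ with a highly atypical run: the symbols that $A$ happened to keep all belong to the summary. We first express this run as a signed combination of ordinary runs. We then show that, after averaging over $c$, these runs combine to give the true expectation.

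Fix an order-free test $\psi$ naming $L$. Take the blanks outside $L$ and outside the supports of the count vectors under consideration. For $|a|\le n$, let $g(a)$ be the expectation of $\psi$ on a string with counts $a$, padded with $n-|a|$ blanks. Neither the order nor the choice of blanks matters. For $|a|<n$ put

$$G(a):=\frac{g(a)}{n-|a|}.$$

**Lemma 3.** *Let $c$ have support $Y$ of size $K$, and let $z=n-|c|\ge1$. Then*

$$\beta(z)\;\mathbf E\,\psi\big(\mathrm{Replay}(A,c)\big)=\nabla_YG(c)=\sum_{T\subseteq Y}\frac{(-1)^{|T|}}{z+|T|}\,g(c-\mathbf 1_T).\tag{3}$$

*Proof.* Let $N=z+K$, and fix the suffix used in step 3 of Replay. For $T\subseteq Y$, define *experiment $T$* as follows. Place one copy of each symbol of $Y\setminus T$ at uniformly random distinct positions among the first $N$. Fill the other positions with blanks, append the suffix, and run $A$. The expectation of $\psi$ is $g(c-\mathbf 1_T)$.

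In every experiment the first $N$ reads are misses. Consider the side state at time $N$, together with the positions from which the occupied slots were filled. These data have the same law in every experiment and in Replay, and they are independent of the placement. Condition on them. Assign unused positions to the empty slots by a fixed rule, so that the $K$ slots correspond to $K$ distinct positions.

A placement now determines a partial injection $\alpha$ from $Y$ to the slots, recording which symbols landed on these positions. The conditional expectation of $\psi$ is a number $q(\alpha)$ that does not otherwise depend on the placement or on $T$. Indeed, all other occupied slots hold blanks, which neither recur nor are named by $\psi$.

Suppose that the domain of $\alpha$ omits $k$ symbols of $Y$. Then $\alpha$ can occur only if $T$ is a subset of those $k$ symbols. If $|T|=j$, the other $k-j$ omitted symbols must land on the $z$ remaining positions. So $\alpha$ has probability

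$$\frac{(z)_{k-j}}{(N)_{K-j}}=\frac{(z)_{k-j}\,(z+j)!}{N!}.$$

The coefficient of $q(\alpha)$ on the right of (3) is therefore

$$\frac1{N!}\sum_{j=0}^k(-1)^j\binom kj(z)_{k-j}\,(z+j-1)!.$$

For $k\ge1$ we have $(z)_{k-j}(z+j-1)!=z!\,(z+j-1)_{k-1}$. This is a polynomial of degree $k-1$ in $j$, so its $k$-th difference vanishes and the coefficient is zero.

For $k=0$ the coefficient is $(z-1)!/N!=\beta(z)/K!$. What remains is $\beta(z)$ times the average of $q$ over the $K!$ bijections, and this average is the conditional expectation under Replay.

Finally, remove the conditioning. All expectations are finite, because Replay is experiment $\emptyset$ conditioned on an event of positive probability. □

The next lemma says that $K$ slots cannot produce an order-free interaction among more than $K$ symbols.

**Lemma 4.** *If $|W|>K$, $a\ge\mathbf 1_W$ and $|a|\le n$, then $\nabla_Wg(a)=0$.*

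*Proof.* We first reduce to tests that vanish unless every named symbol is listed. For $I\subseteq L$, let $\psi^I$ evaluate $\psi$ after replacing the listed symbols of $L\setminus I$ by fresh unnamed ones. Its expectation is that of $\psi$ on a renamed input, so $\psi^I$ is order-free. Put

$$\psi_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\psi^I,\qquad\text{so that}\qquad\psi=\sum_{J\subseteq L}\psi_J.$$

Each $\psi_J$ is order-free and names $J$. If some $x\in J$ is not listed, the terms for $I$ and $I\cup\{x\}$ cancel, and $\psi_J=0$. By linearity, we may thus assume that $\psi$ vanishes unless all of $L$ is listed.

For $T\subseteq W$, evaluate $g(a-\mathbf 1_T)$ on the following string. Begin with a fixed prefix having counts $a-\mathbf 1_W$ and $n-|a|$ blanks. Append one position for each $x\in W$, with those of $W\cap L$ first. The position of $x$ contains a new blank if $x\in T$, and contains $x$ otherwise.

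Fix $T\cap L$, and condition on the state just before the positions of $W\setminus L$. The law of this state does not depend on $T\setminus L$. Since $|W|>K$, some $x\in W$ is not held in this state.

If $x\in L$, then $x$ does not occur again and cannot be listed. Hence $\psi=0$ for every choice of $T\setminus L$.

If $x\notin L$, its position produces a miss whether it contains $x$ or a blank. Neither symbol occurs later, and neither is named. Toggling the membership of $x$ in $T$ thus preserves the conditional expectation and reverses the sign $(-1)^{|T|}$.

In both cases the signed sum over $T\setminus L$ is zero. □

**Lemma 5.** *If a test $\lambda$ of the summary has mean zero under every $\Pi_f$, then $\lambda=0$.*

*Proof.* If $|c|=n$, take $f=c$. Otherwise apply Lemma 3 to Algorithm 1 and $\lambda$, for which $g=0$. After $z+K$ blanks, Algorithm 1 has $K$ counters equal to 1. Its replay therefore returns $c$ surely, and (3) gives $\lambda(c)=0$. □

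*Proof of Theorem 1.* (a) Let $D=\operatorname{supp}f$ and $m=|D|$. If $m\le K$, Replay runs $A$ on a reordering of the input, and we are done.

Assume $m>K$, and put $\gamma(U)=g(f|_U)$ for $U\subseteq D$. We must show that the simulated expectation $R$ equals $\gamma(D)$. The factors $\beta(z)$ in (2) and (3) cancel, so (1) gives

$$R=\sum_{\substack{Y\subseteq D\\|Y|=K}}\big(n-f(Y)\big)\sum_{U\subseteq Y}(-1)^{K-|U|}\frac{\gamma(U)}{n-f(U)}.$$

Fix $U$. Each $x\in D\setminus U$ lies outside exactly $\binom{m-|U|-1}{K-|U|}$ of the sets $Y\supseteq U$. Summing $n-f(Y)=\sum_{x\notin Y}f_x$ over those sets yields $n-f(U)$ times this binomial coefficient. Therefore

$$R=\sum_{U\subseteq D,\ |U|\le K}(-1)^{K-|U|}\binom{m-|U|-1}{K-|U|}\gamma(U).\tag{4}$$

On the other hand, Möbius inversion gives $\gamma(D)=\sum_{W\subseteq D}\hat\gamma(W)$, where

$$\hat\gamma(W)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\gamma(U).$$

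By (1) and Lemma 4, $\hat\gamma(W)=0$ whenever $|W|>K$. Hence

$$\gamma(D)=\sum_{U\subseteq D,\ |U|\le K}\gamma(U)\sum_{i=0}^{K-|U|}(-1)^i\binom{m-|U|}{i}.$$

The identity $\sum_{i=0}^r(-1)^i\binom si=(-1)^r\binom{s-1}{r}$ turns this into (4).

(b) Suppose $A$ is order-invariant. Then every test is order-free. Apply (a) to the indicator that the list equals a given list and the message lies in a given measurable set. These events determine the output law, so Replay reproduces it. The converse follows from Lemma 2. For uniqueness, apply Lemma 5 to the difference between the probabilities that two post-processings assign to such an event. □

## 5 Applications

### 5.1 Sampling and Estimation

The K-distinct sample was introduced as one convenient distribution. It is in fact forced.

**Corollary 1.** *The set listed by an order-invariant K-slot algorithm can be coupled to be a subset of a K-distinct sample. If the algorithm always lists $\min\{K,|\operatorname{supp}f|\}$ symbols, the two sets have the same law.*

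*If a K-slot algorithm merely lists each symbol with a probability that depends only on the counts, then that probability is at most the symbol's K-distinct inclusion probability, on every input.*

*Proof.* Replay lists only symbols of $\operatorname{supp}c$. Use Theorem 1(b) for the first two claims. For the last, use Theorem 1(a) with the indicator that $x$ is listed. □

Estimation is equally rigid. The following is the Lehmann–Scheffé [1950] argument, with Theorem 1 supplying sufficiency across algorithms.

**Corollary 2.** *Suppose a K-slot algorithm $A$, not necessarily order-invariant, has a test $\psi$ with $\mathbf E\,\psi(A(x_{1:n}))=Q(f)$ on every string. Then exactly one test $\lambda$ of the K-counting summary is unbiased for $Q$, and it is nonnegative if $\psi$ is. If $A$ is order-invariant, then for every convex $\ell$ and every string,*

$$\mathbf E\,\ell\big(\lambda(c)\big)\le\mathbf E\,\ell\big(\psi(A(x_{1:n}))\big).$$

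*Proof.* Put $\lambda(c)=\mathbf E\,\psi(\mathrm{Replay}(A,c))$. It is unbiased by Theorem 1(a) and unique by Lemma 5. The inequality follows from Theorem 1(b) and Jensen's inequality. □

Equation (3) computes $\lambda$ directly from $Q$. For a statistic $\sum_x\varphi(f_x)$ with $\varphi(0)=0$, the estimator

$$\sum_{y\in\operatorname{supp}c}\Big[\varphi(c_y)+\frac zK\big(\varphi(c_y)-\varphi(c_y-1)\big)\Big]$$

is known to be unbiased, symbol by symbol [Cohen, 2015, Eq. 5 with $\tau=K/(K+z)$]. By Corollary 2, no order-invariant K-slot algorithm has an unbiased estimator of smaller variance, on any input. This covers the frequency estimate $c_y+z/K$. It also covers the number of symbols seen exactly $j$ times, the prevalence discussed by Bellemare [2015, Section 6].

### 5.2 The Price of Invariance

The lower bounds in this section tolerate approximate invariance. They rest on a one-symbol version of the argument in Section 4.

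**Lemma 6.** *Let $A$ be an $\eta$-invariant K-slot algorithm, and let $\psi\in[0,1]$ name only the symbol $a$. Write $n=bM$. Let $g_j$ be the expectation of $\psi$ on a string of $M-j$ runs of length $b$, on distinct symbols other than $a$, followed by $jb$ copies of $a$. Then for $0\le j<M$,*

$$g_{j+1}\ge\Big(1-\frac K{M-j}\Big)g_j-\eta.$$

*Proof.* Rename one of the first $M-j$ runs, chosen uniformly, to $a$. The expectation on the new string is at most $g_{j+1}+\eta$. Renaming does not change the answers received during these runs, so we may couple the two executions. At the end of the runs, the chosen symbol is held with conditional probability at most $K/(M-j)$. If it is not held, the executions coincide from then on. □

**Theorem 2.** *Among order-invariant K-slot algorithms, the least worst-case probability of omitting a symbol that occurs $j$ times is exactly $\binom{n-j}K\big/\binom nK$.*

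*Moreover, let $4K$ divide $n$ and let $0<p\le\frac12$. If an $\eta$-invariant K-slot algorithm lists each symbol with $f_x\ge pn$ with probability at least $1-\delta$, then*

$$\delta+2\eta\ge2^{-\lceil4pK\rceil}.$$

*Proof.* Lemma 1 gives the upper bound in the first claim. If all other symbols occur once, the K-distinct sample has exactly this omission probability, and Corollary 1 shows that no algorithm does better.

For the second claim, use Lemma 6 with $M=4K$ and the indicator that $a$ is omitted. Then $g_0=1$, and $g_{i+1}\ge g_i/2-\eta$ for $i<2K$. For $j=\lceil4pK\rceil$ we obtain $\delta\ge g_j\ge2^{-j}-2\eta$. □

Misra–Gries achieves $\delta=0$ with $\lfloor1/p\rfloor$ slots. Thus the factor $\log\delta^{-1}$ in the reservoir size of Bellemare [2015, Lemma 3] is the cost of order invariance, and it remains necessary when $\eta\le\delta$.

We turn to prediction. Let $\mathcal X$ now be finite, with $|\mathcal X|>8n^2$. The memoryless source $\mu_{a,\theta}$ emits $a$ with probability $\theta\in[\frac14,\frac34]$, and otherwise a uniformly random different symbol. A *K-slot predictor* outputs a distribution $\rho$ that assigns chosen probabilities to its listed symbols and spreads the remainder uniformly. Its risk is

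$$\sup_{a,\theta}\ \mathbf E\,\mathrm{KL}\big(\mu_{a,\theta}\,\|\,\rho(\cdot\mid x_{1:n})\big).$$

**Theorem 3.** *Every $\eta$-invariant K-slot predictor with $\eta\le K/(16n)$ has risk at least $1/(2048K^2)$. Some order-invariant K-slot predictor has risk*

$$O\big(K^{-2}+n^{-1}+e^{-\kappa K}\log|\mathcal X|\big),$$

*where $\kappa>0$ is absolute. Hence, for an absolute constant $C$, the optimal order-invariant risk is $\Theta(K^{-2})$ whenever $C\log\log|\mathcal X|\le K\le\sqrt n$.*

*Proof. Lower bound.* Fix $a$ and put $\Delta=1/(16K)$. Let $\psi$ indicate that $\rho(a)\ge\frac12+\frac\Delta2$. Lemma 6 with $b=1$, applied to $\psi$ and $1-\psi$, gives

$$|g_{j+1}-g_j|\le\frac K{n-j}+\eta.$$

Let $F\sim\mathrm{Bin}(n,\theta)$ and $F'\sim\mathrm{Bin}(n-1,\theta)$. We have $\mathbf E\frac1{n-F'}\le\frac1{n(1-\theta)}$. So for $\theta\in[\frac12,\frac12+\Delta]$,

$$\Big|\frac{d}{d\theta}\mathbf E\,g_F\Big|=n\,\big|\mathbf E[g_{F'+1}-g_{F'}]\big|\le\frac K{1-\theta}+n\eta\le4K.$$

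A symbol other than $a$ repeats with probability at most $\binom n2/(|\mathcal X|-1)\le\frac1{16}$. Thus $\mathbf E\,\psi$ under $\mu_{a,\theta}$ is within $\frac1{16}+\eta\le\frac18$ of $\mathbf E\,g_F$. Its values at $\theta=\frac12$ and $\theta=\frac12+\Delta$ therefore differ by at most $\frac14+4K\Delta=\frac12$.

Under one of these two sources, $|\rho(a)-\theta|\ge\Delta/2$ with probability at least $\frac14$. Pinsker's inequality gives risk at least $\Delta^2/8$.

*Upper bound.* Run Algorithm 1 and choose a symbol $y$ with the largest counter, breaking ties at random. Give it probability $c_y/n$, clipped to $[\frac14,\frac34]$, and spread the rest uniformly.

If $y=a$, the divergence is at most $\frac{16}3(\theta-c_a/n)^2$. Lemma 1 gives $\mathbf E(f_a-c_a)^2\le2n^2/K^2$, and $f_a/n$ has variance at most $1/(4n)$. This case contributes $O(K^{-2}+n^{-1})$.

If $y\ne a$, then $f_a<n/5$, or $f_a-c_a\ge n/10$, or another symbol occurs more than $n/10$ times. By Hoeffding's inequality, Lemma 1 and a union bound, these events have probabilities at most $e^{-n/200}$, $e^{-K/10}$ and $2^n(8n^2)^{1-n/10}$. Their sum is $O(e^{-\kappa K})$, and the divergence never exceeds $\log(4|\mathcal X|)$. □

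The two hard sources do not depend on the length. For $n\ge2K$, summing over time shows that a predictor that is order-invariant at every step has expected cumulative redundancy $\Omega(n/K^2)$ on one of them. Polylogarithmic redundancy then requires $\sqrt n/\mathrm{polylog}(n)$ slots. Bellemare [2015, Theorem 2] gives a polylogarithmic bound for the Budget SAD with $O(\log n)$ slots, so the order dependence of its counters is essential to that guarantee.

## 6 Discussion

Theorem 1 implies that order-invariant tasks do not compete for memory. If each of many tasks can be performed with $K$ slots, then the same $K$ counters serve them all, and the task can be chosen after the data have been read. The gaps in Bellemare's K-concise summary, for example, can be regenerated in distribution by Replay.

The assumptions of the model matter. With a random hash function, one can keep exact counts for a uniform sample of the distinct symbols. Hashing also permits a large family of other exact sampling distributions [Pettie and Wang, 2025]. The alphabet must be large as well: over $K+1$ symbols, a miss identifies the one symbol not stored, and exact counting becomes possible.

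Theorems 2 and 3 allow approximate invariance, but we have proved the full simulation only under exact invariance. After division by $\beta(z)$, the coefficients in (3) can be as large as $\binom nK$. We do not know whether every $\eta$-invariant algorithm can be simulated with error $\mathrm{poly}(n)\,\eta$ from $O(K)$ counters.

## 7 Conclusion

We classified the order-invariant algorithms that hold $K$ symbols and test them for equality: they are the post-processings of the K-counting summary. This characterizes K-distinct sampling and makes the classical sample-and-hold estimators optimal among all such algorithms. We also gave tight bounds on what order invariance costs in finding frequent symbols and in predicting a source with one frequent symbol.
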